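\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Disk}{\mathbb{D}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Equilibrium and fragility of a large Lotka-Volterra system without a fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clenet, Massol and Najim showed that a large Lotka-Volterra system with i.i.d.\ interactions is globally stable if the interactions have a finite fourth moment and their mean and strength lie in an explicit admissible set. Their argument covers all growth rates at once. We keep the admissible set and assume only a moment of some order larger than two. We prove that the fourth moment is necessary for this conclusion. Without it, almost surely for infinitely many dimensions, some growth rates arbitrarily close to one yield two positive trajectories with different limits. If the positive part of the interactions has no fourth moment, then in the same sense a subcommunity blows up in finite time, even with growth rates equal to one. In contrast, with growth rates equal to one, the predicted proportion and distribution of the surviving species hold in probability without a fourth moment. If the interactions also have a bounded density, the non-invadable equilibrium is unique and linearly stable with high probability. The proofs rest on a recursive covering argument which replaces the usual bound on the spectral norm.
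\end{abstract}

\section{Introduction}

The use of a random matrix to model the interactions in a large ecosystem goes back to May \cite{may}. For Lotka-Volterra (LV) equations, the standard route to a rigorous result is a Lyapunov function, whose existence is read from the top eigenvalue of the symmetrized interaction matrix; see the survey \cite{survey}.

That eigenvalue stays bounded almost surely only if the interactions have a finite fourth moment \cite{bai}. The spectral radius of the interaction matrix itself, which governs May's linear model, converges in probability under a finite variance alone \cite{bcg}. In this article, we ask which of these two conditions the LV system needs. The answer differs for its stability and for its equilibrium.

\subsection*{Model and assumptions.}
The abundances of $n$ species evolve according to
\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\,\big(r_k-x_k+(Bx)_k\big),\quad k\in[n]=\{1,\dots,n\},
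\end{equation}
where $r\in\R^n$ is the vector of growth rates and
$$
B=\frac{A}{\alpha\sqrt n}+\frac{\mu}{n}\one\one^\top .
$$
Here $A$ is the $n\times n$ corner of an infinite array of i.i.d.\ real random variables with mean $0$ and variance $1$. Two assumptions are in force throughout the article:
\begin{gather}
\E|A_{11}|^{2q}<\infty\quad\text{for some } q\in(1,2],\label{eq:moment}\\
(\alpha,\mu)\in\mathcal A=\Big\{\alpha>\sqrt2,\ \mu<\tfrac12+\tfrac12\sqrt{1-2/\alpha^2}\Big\}.\label{eq:adm}
\end{gather}
This is the model of Clenet, Massol and Najim \cite{cmn}, who take $q=2$ and focus on $r=\one$. A \emph{non-invadable equilibrium} is an equilibrium $x\ge0$ at which no absent species has a positive growth rate. Equivalently, it is a solution of the linear complementarity problem $x=(r+Bx)_+$.

\subsection*{Presentation of the main results.}

\paragraph*{The fourth moment is necessary.} The proof of global stability in \cite{cmn} applies to every $r$. Theorem \ref{th:fragile} shows that this conclusion fails for \emph{every} law satisfying \eqref{eq:moment} with $\E A_{11}^4=\infty$, however large $\alpha$ is, and even if all the $r_k$ are confined to an arbitrarily small interval around $1$. Theorem \ref{th:blowup} concerns $r=\one$ exactly: if $\E(A_{11})_+^4=\infty$, some subcommunity blows up in finite time. Both failures occur almost surely for infinitely many $n$. They occur with high probability if the relevant tail probability is much larger than $t^{-4}$.

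\paragraph*{The equilibrium does not need it.} Theorem \ref{th:eq} shows that for $r=\one$, assumption \eqref{eq:moment} is enough for the two heuristics of \cite{cmn} on the surviving species to hold, with convergence in probability. If $A_{11}$ has a bounded density, the non-invadable equilibrium is moreover unique and linearly stable with high probability. This theorem is also the main input to Theorem \ref{th:fragile}.

\paragraph*{The mechanism.} Informally, a very large entry $B_{12}$ can destabilize the system only through the feedback from species $1$ to species $2$. This feedback is a sum of about $n$ terms of size $1/n$ with random signs, so it is of order $n^{-1/2}$. Since $|B_{12}|=o(\sqrt n)$, it is harmless. However, a small change of the growth rates decides which of the species close to extinction are present. It can thus bias the signs and bring the feedback to order one.

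\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $(e_k)$ for the canonical basis. Positive parts $x_+$, squared moduli $|x|^2$ and inequalities between vectors are componentwise. Subvectors and principal submatrices are denoted by $x_T$ and $B_T$, and the entries of a diagonal matrix $D$ by $D_k$. An event holds with high probability (w.h.p.) if its probability tends to $1$. The positive constants $c,C$ do not depend on $n$ and may change from line to line, and $n$ is always large. Finally, $Z\sim\mathcal N(0,1)$ has distribution function $\Phi$.

\section{Stability and equilibrium below the fourth moment}

\paragraph*{The case of a finite fourth moment.} We first recall the result whose optimality is at stake. An equilibrium is globally stable if it attracts every solution with $x(0)>0$.

\begin{theo}[Clenet, Massol and Najim {\cite[Th.~2]{cmn}}]\label{th:cmn}
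If $\E A_{11}^4<\infty$ and $(\alpha,\mu)\in\mathcal A$, then almost surely $2I-B-B^\top$ is positive definite for all large $n$.
\end{theo}

By the criterion of Takeuchi and Adachi \cite{ta}, positive definiteness of $2I-B-B^\top$ implies that for every $r\in\R^n$, system \eqref{eq:LV} has a unique non-invadable equilibrium, which is globally stable.

\paragraph*{Fragility.} Call $B$ \emph{$\eps$-fragile} if there is a vector $r$ with $\|r-\one\|_\infty\le\eps$ for which two solutions of \eqref{eq:LV} with positive initial conditions converge to two distinct non-invadable equilibria.

\begin{theo}\label{th:fragile}
Assume \eqref{eq:moment} and \eqref{eq:adm}, and let $\eps>0$. If $\E A_{11}^4=\infty$, then almost surely $B$ is $\eps$-fragile for infinitely many $n$. If $t^4\,\Pb(|A_{11}|\ge t)\to\infty$ as $t\to\infty$, then $B$ is $\eps$-fragile w.h.p.
\end{theo}

Theorems \ref{th:cmn} and \ref{th:fragile} give an exact criterion. Under \eqref{eq:moment} and \eqref{eq:adm}, and for any $\eps>0$, the property ``almost surely, for all large $n$, system \eqref{eq:LV} has a globally stable equilibrium whenever $\|r-\one\|_\infty\le\eps$'' holds \emph{if and only if} $\E A_{11}^4<\infty$. In particular, no choice of diagonal weights in the Takeuchi--Adachi criterion can remove the fourth moment.

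\paragraph*{Blow-up.} When $2I-B-B^\top$ is positive definite, all solutions with $x(0)\ge0$ are bounded. This can fail without any change of the growth rates.

\begin{theo}\label{th:blowup}
Assume \eqref{eq:moment} and \eqref{eq:adm}, and let $r=\one$. If $\E(A_{11})_+^4=\infty$, then almost surely, for infinitely many $n$, there is a nonzero vector $v\ge0$ such that for every $s>0$ the solution started at $sv$ blows up in finite time. If $t^4\,\Pb(A_{11}\ge t)\to\infty$, such a vector exists w.h.p.
\end{theo}

\paragraph*{The equilibrium.} Define $\delta^*$ and $s^*$ by
\begin{equation}\label{eq:star}
\E(\delta^*+Z)_+^2=\alpha^2,\qquad \frac1{s^*}=\delta^*-\mu\,\E(\delta^*+Z)_+ .
\end{equation}
The first equation has a unique solution by monotonicity. The proof below shows that $0<s^*<\infty$.

\begin{theo}\label{th:eq}
Assume \eqref{eq:moment} and \eqref{eq:adm}, and let $r=\one$.
\begin{enumerate}
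\item[(i)] For every $b>0$, w.h.p.\ the set of non-invadable equilibria is nonempty and has diameter at most $n^{-b}$.
\item[(ii)] For any choice $x^*$ of such an equilibrium, the empirical distribution of $\one+Bx^*$ converges in probability, in the quadratic Wasserstein distance, to the law of $s^*(\delta^*+Z)$.
\item[(iii)] If $A_{11}$ has a bounded density, then w.h.p.\ $x^*$ is unique and all the eigenvalues of the Jacobian of \eqref{eq:LV} at $x^*$ have negative real parts.
\end{enumerate}
\end{theo}

Since $x^*=(\one+Bx^*)_+$, part (ii) implies that the proportion of surviving species tends in probability to $p^*=\Phi(\delta^*)$. Their empirical distribution converges, with its first two moments, to the law of $s^*(\delta^*+Z)$ given $Z>-\delta^*$. These are the limits predicted by Heuristics 1 and 2 of \cite{cmn}, where $s^*$ is written $\sigma^*\sqrt{p^*}/\alpha$.

\begin{rem}
Let $A_{11}$ be a standardized Student variable with three degrees of freedom. Then w.h.p.\ the system with $r=\one$ has a unique non-invadable equilibrium, which is linearly stable and has the same limiting statistics as in the Gaussian case. The same system has an exploding subcommunity, and it loses uniqueness under a perturbation of $r$ of any prescribed small size.
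\end{rem}

\section{Fixed points of a heavy-tailed system}\label{sec:fixed}

\subsection{Light and heavy interactions}
Set $a=(q-1)/10$, $M=n^{a}$ and $K=n^{a^2}$. Notice that $K\le M^{1/10}$ and $n^{1/q}\le nM^{-5}$. Write $B=L+H$, where
$$
H_{ij}=\frac{A_{ij}1_{\{|A_{ij}|>M\}}-\E A_{ij}1_{\{|A_{ij}|>M\}}}{\alpha\sqrt n},
$$
and introduce the nonnegative matrices
$$
P_{ij}=L_{ij}^2+\frac1n\le \frac{CM^2}{n},\qquad Q_{ij}=H_{ij}^2+\E H_{ij}^2,\qquad G=K^4Q .
$$
The next three lemmas are proved in Appendix \ref{app}.

\begin{lem}\label{lem:basic}
W.h.p., $\|L\|\le C$, $\lambda_{\max}(L+L^\top)\le 2-c$, $\|H\|_F\le\sqrt n$, and every row of $B$ has squared norm at most $nM^{-4}$. In particular $\|B\|\le2\sqrt n$.
\end{lem}

\begin{lem}\label{lem:row}
For each deterministic $w\in\Cx^n$ and each $i$, with probability at least $1-e^{-cK}$,
\begin{equation}\label{eq:row}
|(Lw)_i|^2\le\tfrac K4(P|w|^2)_i\quad\text{and}\quad|(Hw)_i|^2\le\tfrac K4(Q|w|^2)_i .
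\end{equation}
\end{lem}

We say that row $i$ is \emph{$\tau$-good} for $w$ if
$$
|(Lw)_i|^2\le K(P|w|^2)_i+\tau^2\quad\text{and}\quad|(Hw)_i|^2\le K(Q|w|^2)_i+\tau^2 .
$$
On the event of Lemma \ref{lem:basic}, the entries of $P$ and $Q$ are at most $2n$. By the triangle inequality, if \eqref{eq:row} holds for a vector within distance $2\tau/n$ of $w$, then row $i$ is $\tau$-good for $w$.

We now measure how much the heavy interactions can amplify a perturbation of species $j$. Give the edge $j\to i$ the weight $G_{ij}$, and give a walk the product of the weights of its edges. For $E\subset[n]$ and $j\notin E$, let $\omega_j^E$ be the total weight of the walks that start at $j$ and avoid $E$, the trivial walk having weight $1$. Then $\omega_j^E$ decreases with $E$, and
\begin{equation}\label{eq:rec}
\omega_j^E=1+\sum_{i\notin E}\omega_i^EG_{ij}.
\end{equation}
Write $\omega_j=\omega_j^\emptyset$ and $\|g\|_\omega^2=\sum_j\omega_j|g_j|^2$.

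\begin{lem}\label{lem:weights}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $\sum_i\omega_i\le4n$ and $\max_i\omega_i\le nM^{-4}$.
\item[(b)] $\sum_i\omega_iP_{ij}\le C$ for every $j$.
\item[(c)] For every $j$ there is a set $\mathcal N_j$ of at most $\log n$ indices such that
$$\sum_{i\notin \mathcal N_j\cup\{j\}}\omega_i^{\{j\}}G_{ij}\le2\log n .$$
\end{enumerate}
\end{lem}

Let $\Disk=\{d\in\Cx:|d|^2\le\Re d\}$ be the disk with diameter $[0,1]$. The next lemma will be applied to the difference $w$ of two fixed points. It says that $Hw$ controls $w$, and that $Hw$ is nearly sparse if most rows are good.

\begin{lem}\label{lem:det}
On the events of Lemmas \ref{lem:basic} and \ref{lem:weights}, let $w,g\in\Cx^n$ satisfy
\begin{equation}\label{eq:lin}
w=DBw+g,\qquad D\text{ diagonal with entries in }\Disk .
\end{equation}
\begin{enumerate}
\item[(i)] We have $\|w\|\le C(\|Hw\|+\|g\|)$.
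\item[(ii)] If all the rows outside $E$ are $\tau$-good for $w$, there is a set $E'$ with $|E'|\le|E|\log^Cn$ such that
$$
\sum_{i\notin E'}|(Hw)_i|^2\le\frac1K\Big(\|w\|^2+\sum_{j\notin E}\omega_j|g_j|^2\Big)+2n\tau^2 .
$$
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $u=w-g=DBw$. The definition of $\Disk$ gives $|u_i|^2\le\Re\big(\bar u_i(Bw)_i\big)$. Sum over $i$ and write $Bw=Lu+Lg+Hw$. By Lemma \ref{lem:basic},
$$
\|u\|^2\le(1-c)\|u\|^2+\|u\|\,(C\|g\|+\|Hw\|),
$$
and (i) follows.

(ii) Let $v=|w|^2$ and $\Gamma=\sum_{j\notin E}\omega_j|g_j|^2$. For $j\notin E$,
\begin{equation}\label{eq:v}
v_j\le3K(Qv)_j+3K(Pv)_j+3|g_j|^2+6\tau^2 .
\end{equation}
Put $E_0=E$, $E_{l+1}=E_l\cup\bigcup_{j\in E_l}\mathcal N_j$, and
$$
\beta_l=K\sum_{i\notin E_l}\omega_i^{E_l}(Qv)_i=K^{-3}\sum_jv_j\sum_{i\notin E_l}\omega_i^{E_l}G_{ij}.
$$
Consider the inner sum in $\beta_{l+1}$. If $j\in E_l$, it is at most $2\log n$ by Lemma \ref{lem:weights}(c). If $j\notin E_l$, it is at most $\omega_j^{E_l}$ by \eqref{eq:rec}. Using \eqref{eq:v} and Lemma \ref{lem:weights}(a),(b), we get
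\begin{align*}
\beta_{l+1}&\le K^{-3}\Big(2\|w\|^2\log n+\sum_{j\notin E_l}\omega_j^{E_l}v_j\Big)\\
&\le CK^{-2}\big(\beta_l+\|w\|^2+\Gamma+n\tau^2\big).
\end{align*}
Also $\beta_0\le\sum_j\omega_jv_j\le n\|w\|^2$. After $m=\lceil a^{-2}\rceil$ steps we therefore have $\beta_m\le K^{-1}(\|w\|^2+\Gamma+n\tau^2)$. The set $E'=E_m$ has at most $|E|(1+\log n)^m$ elements. The rows outside it are good and the weights are at least $1$, so $\sum_{i\notin E'}|(Hw)_i|^2\le\beta_m+n\tau^2$.
\end{proof}

\subsection{A recursive covering argument}

Lemma \ref{lem:row} does not apply directly to fixed points, which depend on $A$. We shall drop the equations indexed by a set $T$, and cover the solutions of the remaining ones without looking at the rows in $T$.

A family $(\Theta_T)_{T\subset[n]}$ of random subsets of a Euclidean space is \emph{adapted} if it increases with $T$ and if $\Theta_T$ is a function of the rows of $A$ outside $T$. It has \emph{size} $N=N(n)\ge1$ if for every $b>0$ there is $C$ such that, w.h.p., every $\Theta_T$ can be covered by
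$$
\exp\big((|T|+N)\log^Cn\big)
$$
balls of radius $n^{-b}$. An adapted family of size $1$ is \emph{thin}. All the families and functions below are semialgebraic, jointly with the entries of $A$, so that covers and solutions can be selected measurably.

Let $(\Theta_T)$ be thin. Let $f_i(\theta,y)$, $i\in[n]$, be deterministic functions, with $y$ and $f_i$ both real or both complex, such that for all arguments
\begin{align}
f_i(\theta,y)-f_i(\theta,y')&\in(y-y')\,\Disk,\label{eq:F1}\\
|f_i(\theta,y)-f_i(\theta',y)|&\le C(1+|y|)\,\|\theta-\theta'\|.\label{eq:F2}
\end{align}
Consider the adapted family
$$
\X_T=\big\{(\theta,x):\ \theta\in\Theta_T,\ \|x\|\le n,\ x_i=f_i(\theta,(Bx)_i)\text{ for all }i\notin T\big\}.
$$

\begin{prop}\label{prop:thin}
The family $(\X_T)$ is thin. Moreover, for every $b>0$ the following holds w.h.p. If $|T|\le2$, if $(\theta,x),(\theta',x')\in\X_T$, and if $w=x-x'$ satisfies \eqref{eq:lin} for some $D$ and $g$, then
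\begin{equation}\label{eq:main}
\|w\|+\sqrt K\,\|Hw\|+\frac{\sqrt n}{M^{3/2}}\|Lw\|_\infty\le C\|g\|_\omega+n^{-b}.
\end{equation}
The constant in \eqref{eq:main} depends only on $\alpha$, $\mu$, $q$ and the law of $A_{11}$.
\end{prop}

\begin{proof}
By a volume bound, $(\X_T)$ has size $n$. Suppose that it has size $N$. We show that it then has size $N'=1+N/\sqrt K$. Fix $b$ and put $\tau=n^{-b-2}$.

\emph{Step 1: few rows are bad.} We claim that w.h.p., for all $T$ and all $(\theta,x),(\theta',x')\in\X_T$, fewer than $(|T|+N)/\sqrt K$ rows fail to be $\tau$-good for $x-x'$.

Fix $T$, let $t=|T|+N$, and fix a set $U$ of $\lceil t/\sqrt K\rceil\le t$ rows. Select a smallest cover of $\X_{T\cup U}$ by balls of radius $\tau/n$, as a function of the rows outside $T\cup U$. The rows in $U$ are independent of this cover and of each other. Consider the event that the cover has at most $\exp(2t\log^Cn)$ balls and that, for two of its centers, the difference of their $x$-components violates \eqref{eq:row} in every row of $U$. By Lemma \ref{lem:row}, its probability is at most
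$$
\exp\big(4t\log^Cn-ct\sqrt K\big).
$$
For each value of $|T|$ there are at most $n^{2t}$ pairs $(T,U)$. Hence w.h.p.\ none of these events occurs. Since $(\X_T)$ has size $N$, w.h.p.\ all the covers do satisfy the cardinality bound. As $\X_T\subset\X_{T\cup U}$, every such set $U$ then contains a $\tau$-good row for $x-x'$. This proves the claim.

\emph{Step 2: a better cover.} Split $\Theta_T$ into $\exp((|T|+1)\log^Cn)$ pieces of diameter at most $\tau n^{-3}$. Let $\mathcal Y$ be the set of vectors $x$ such that $(\theta,x)\in\X_T$ for some $\theta$ in a given piece. By \eqref{eq:F1} and \eqref{eq:F2}, the difference $w$ of two elements of $\mathcal Y$ satisfies \eqref{eq:lin}, with $|g_i|\le\tau$ outside $T$, and with $D_i=0$, $g_i=w_i$ on $T$. Define the linear map $\Psi w=(Hw,w_T)$. Lemma \ref{lem:det}(i) gives
\begin{equation}\label{eq:psi}
\|w\|\le C(\|\Psi w\|+\sqrt n\,\tau).
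\end{equation}
Apply Lemma \ref{lem:det}(ii) with $E$ the union of $T$ and of the bad rows. By Step 1 and \eqref{eq:psi}, after deleting at most $s=(|T|+N')\log^Cn$ coordinates of $\Psi w$, what remains has norm at most $CK^{-1/2}\|\Psi w\|+C\sqrt n\,\tau$.

Now take a subset of $\Psi\mathcal Y$ of diameter at most $\varrho$, where $\varrho\ge n\tau$, and fix one of its points. The difference between any other point and this one is within $\varrho/4$ of a vector of norm at most $\varrho$ with at most $s$ nonzero coordinates. These vectors admit a $\varrho/8$-net of cardinality $(Cn)^s$. So the subset splits into $(Cn)^s$ parts of diameter at most $3\varrho/4$.

Start from $\varrho=n^2$ and repeat this splitting $O(\log n)$ times. We obtain $\exp(Cs\log^2n)$ parts of $\Psi\mathcal Y$ of diameter at most $n\tau$. By \eqref{eq:psi}, their preimages in $\mathcal Y$ have diameter at most $n^{-b}/2$. Thus $(\X_T)$ has size $N'$.

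\emph{Step 3: conclusion.} As $K$ is a positive power of $n$, a bounded number of these improvements leads from size $n$ to size $2$, which is equivalent to size $1$. Apply Step 1 once more with $N=1$. For $|T|\le2$, all the rows are $\tau$-good for $w$. Lemma \ref{lem:det}(ii) with $E=\emptyset$ gives
$$
\|Hw\|\le K^{-1/2}(\|w\|+\|g\|_\omega)+\sqrt{2n}\,\tau .
$$
Together with Lemma \ref{lem:det}(i), this bounds the first two terms of \eqref{eq:main}. For the third, goodness gives $|(Lw)_i|^2\le CKM^2\|w\|^2/n+\tau^2$, and $K\le M$.
\end{proof}

\section{The equilibrium and its surviving species}\label{sec:eq}

This section proves Theorem \ref{th:eq}. We may assume that $b\ge20$.

\subsection{Existence and approximate uniqueness}
Apply Proposition \ref{prop:thin} with $\Theta_T=[-1,1]$ and $f_i(\theta,y)=(\theta+y)_+$. For $|T|\le2$, call $(\theta,x)\in\R\times\R^n$ a \emph{$T$-solution} if $x_T=0$ and $x_i=(\theta+(Bx)_i)_+$ for $i\notin T$. The $T$-solutions form a cone. The difference of two of them satisfies \eqref{eq:lin} with $|g_i|\le|\theta-\theta'|$, so that $\|g\|_\omega\le2\sqrt n\,|\theta-\theta'|$.

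Take a $T$-solution with $x\ne0$, scaled so that $\max(|\theta|,\|x\|)=1$. If $\theta\le0$, then $(\theta,0)$ is also a $T$-solution, and \eqref{eq:main} gives $\|x\|\le n^{-b}$. Then $\theta=-1$ and the equations force $x=0$, a contradiction. Hence $\theta>0$. Comparison with $(0,0)$ gives $\|x\|\le C\sqrt n\,\theta+n^{-b}$. In view of the scaling, this implies $\|x\|\le C\sqrt n\,\theta$. So all the $T$-solutions with $\theta=1$ have $\|x\|\le C\sqrt n$ and belong to $\X_T$. By \eqref{eq:main}, they lie within $n^{-b}$ of each other.

Nash's theorem on symmetric games \cite{nash} states that for every real square matrix $W$ there is a probability vector $\pi$ supported on the indices where $W\pi$ is maximal. Take $W=(B-I)_{T^c}$ and denote the maximum by $-\theta$. Then $(\theta,\pi)$ is a $T$-solution, so $\theta>0$ and $(1,\pi/\theta)$ is a $T$-solution as well. The case $T=\emptyset$ proves part (i).

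\subsection{Distribution of the abundances}
Select a $T$-solution $(1,x^{(T)})$ as a function of the rows outside $T$, with $x^{(T)}=0$ if there is none. Put $x=x^{(\emptyset)}$ and $z=\one+Bx$. By part (i), it is enough to prove (ii) for $x$. Apply \eqref{eq:main} first to $(1,x^{(T)})$ and $(0,0)$, then to $(1,x)$ and $(1,x^{(T)})$. In the second case we can take $g=x$ on $T$ and $g=0$ elsewhere. Using Lemma \ref{lem:weights}(a), we obtain w.h.p., for all $|T|\le2$,
\begin{gather}
\|x^{(T)}\|\le C\sqrt n,\qquad \|Hx^{(T)}\|+\|x^{(T)}\|_\infty\le C\sqrt{n/K},\label{eq:deloc}\\
n^{-1/2}\|x-x^{(T)}\|+\|L(x-x^{(T)})\|_\infty\le CM^{-1/2}\|x_T\|+n^{-b}.\label{eq:loo}
\end{gather}
The bound on $\|x^{(T)}\|_\infty$ comes from $\|x^{(T)}\|_\infty\le1+\|Lx^{(T)}\|_\infty+\|Hx^{(T)}\|$.

For $u\in\R^n$ let $\langle u\rangle=\frac1n\sum_iu_i$ and $s(u)=\|u\|/(\alpha\sqrt n)$. For a bounded Lipschitz function $\varphi$, put
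$$
Y_i(u)=\varphi((Lu)_i)-\E_Z\,\varphi\big(\mu\langle u\rangle+s(u)Z\big).
$$
By Lyapunov's central limit theorem, $\E Y_i(u)\to0$ uniformly over deterministic $u$ with $\|u\|\le C\sqrt n$ and $\|u\|_\infty\le C\sqrt{n/K}$. For $i\ne j$, row $i$, row $j$ and $x^{(\{i,j\})}$ are independent. Hence \eqref{eq:deloc} and \eqref{eq:loo} give
$$
\E\Big(\frac1n\sum_iY_i(x)\Big)^2=\frac1{n^2}\sum_{i\ne j}\E\Big[Y_i(x^{(\{i,j\})})\,Y_j(x^{(\{i,j\})})\Big]+o(1)=o(1).
$$
To control second moments, let $y_i=(Lx^{(\{i\})})_i$ if $\|x^{(\{i\})}\|\le C\sqrt n$, and $y_i=0$ otherwise. The Marcinkiewicz--Zygmund inequality gives $\E|y_i|^{2q}\le C$. By \eqref{eq:deloc} and \eqref{eq:loo}, w.h.p.\ the vectors $Bx$, $Lx$ and $y$ are within $o(\sqrt n)$ of each other.

Let $\theta_n=1+\mu\langle x\rangle$ and $s_n=s(x)$. It follows that the quadratic Wasserstein distance between the empirical distribution of $z$ and $\mathcal N(\theta_n,s_n^2)$ tends to $0$ in probability. The pair $(\theta_n,s_n)$ is bounded w.h.p. Since $x=z_+$, it solves up to $o_P(1)$ the system
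$$
\theta=1+\mu\,\E(\theta+sZ)_+,\qquad \alpha^2s^2=\E(\theta+sZ)_+^2,\qquad s\ge0 .
$$
By compactness this system has a solution. For any solution with $\theta\le0$, the second equation would give $\alpha^2s^2\le s^2/2$, hence $s=0$, and the first would give $\theta=1$. So $\theta>0$ and $s>0$. Dividing by $s$ and $s^2$ shows that $(\theta/s,s)=(\delta^*,s^*)$, as in \eqref{eq:star}. Thus the solution is unique and $(\theta_n,s_n)$ converges to it in probability. This proves (ii).

\subsection{Linear response, uniqueness and stability}
The next lemma is used both for stability and for fragility. It does not require a density. Let $\Lambda=\{\lambda\in\Cx:\Re\lambda\ge0,\ |\lambda|\le n^2\}$.

\begin{lem}\label{lem:res}
Let $\chi_i:\Lambda\times\R\to\Disk$, $i\in[n]$, be deterministic, semialgebraic and $n^{11}$-Lipschitz, and let $D=\mathrm{diag}(\chi_i(\lambda,z_i))$. W.h.p., for all $\lambda\in\Lambda$, the matrix $I-DB$ is invertible and $R=(I-DB)^{-1}D$ satisfies
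$$
\|R\|_F^2\le Cn,\qquad\sum_k|R_{kk}-D_k|^2\le Cn/K .
$$
The probability tends to $1$ uniformly in the choice of the $\chi_i$.
\end{lem}

\begin{proof}
Let $\mathcal Z_T$ be the set of $\zeta\in\R^n$ with $\|\zeta\|\le n$ and $\zeta_i=1+(B\zeta_+)_i$ for $i\notin T$. For such a vector, $(1,\zeta_+)$ belongs to the set $\X_T$ used above, and w.h.p.\ $\zeta$ is an $n$-Lipschitz function of $(\zeta_+,\zeta_T)$. So $(\mathcal Z_T)$ is thin. By \eqref{eq:deloc}, $z\in\mathcal Z_\emptyset$ w.h.p. The family
$$
\Theta_T=\big\{\big(\mathrm{diag}(\chi_i(\lambda,\zeta_i)),\,te_k\big):\ \lambda\in\Lambda,\ \zeta\in\mathcal Z_T,\ t\in[0,1],\ k\in[n]\big\}
$$
is then thin too. Apply Proposition \ref{prop:thin} to this family, with $f_i((D,h),y)=D_i(y+h_i)$, and compare with the point $((D,0),0)$.

A unit vector in the kernel of $I-DB$ would contradict \eqref{eq:main} with $g=0$. So $R$ exists. Next, let $t=1/\max(1,\|Re_k\|)$ and $w=tRe_k$. Then \eqref{eq:lin} holds with $g=tD_ke_k$, and the right-hand side of \eqref{eq:main} is at most $Ct\sqrt{\omega_k}+n^{-b}$. Either $t=1$ or $\|w\|=1$. In both cases $t\sqrt{\omega_k}\ge c$, so the term $n^{-b}$ can be absorbed. Dividing by $t$, we get
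$$
\|Re_k\|\le C\sqrt{\omega_k},\qquad|R_{kk}-D_k|=|D_k(BRe_k)_k|\le C\sqrt{\omega_k/K}.
$$
It remains to sum the squares over $k$. Uniformity holds because the conclusion is valid for every sequence of choices of the $\chi_i$.
\end{proof}

\paragraph*{Uniqueness.} Assume now that $A_{11}$ has a bounded density. If $|z_i|\le n^{-10}$, then \eqref{eq:loo} gives $\|x-x^{(\{i\})}\|\le n^{-9}$. As $\|B\|\le 2\sqrt n$, this implies
$$
|1+(Bx^{(\{i\})})_i|\le n^{-8}\qquad\text{and hence}\qquad\|x^{(\{i\})}\|_\infty\ge n^{-2}.
$$
Condition on the other rows and use the density of the entry of row $i$ that multiplies the largest coordinate of $x^{(\{i\})}$. The two inequalities hold together with probability at most $Cn^{-8+5/2}$. Thus $\min_i|z_i|>n^{-10}$ w.h.p. By part (i), all the non-invadable equilibria then have the same support $\mathcal S$. They all solve $(I-B_{\mathcal S})x_{\mathcal S}=\one$. Almost surely, no principal minor of $I-B$ vanishes, so they coincide.

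\paragraph*{Stability.} The Jacobian at $x$ is block triangular. Its eigenvalues are the numbers $z_i<0$ for $i\notin\mathcal S$, and those of $\mathrm{diag}(x_{\mathcal S})(B_{\mathcal S}-I)$. Suppose that the latter matrix has an eigenvalue $\lambda$ with $\Re\lambda\ge0$. Then $\lambda\in\Lambda$. An eigenvector, extended by zero, lies in the kernel of $I-DB$ for the choice
$$
\chi_i(\lambda,\zeta)=\frac{\zeta_+}{\max(\zeta,n^{-10})+\lambda}.
$$
This function is $n^{11}$-Lipschitz. It takes its values in $\Disk$, since it either vanishes or has an inverse with real part at least $1$. This contradicts Lemma \ref{lem:res} and proves (iii). \qed

\begin{rem}\label{rem:seq}
Sections \ref{sec:fixed} and \ref{sec:eq} remain valid, with the same proofs, if $(\alpha,\mu)$ is replaced by a sequence converging to it. Indeed $L$ then changes by $o(1)$ in norm, so Lemma \ref{lem:basic} still holds. In particular they apply to the system obtained by deleting two given species.
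\end{rem}

\section{The effect of one strong interaction}

We first reduce Theorems \ref{th:fragile} and \ref{th:blowup} to statements about the single entry $A_{12}$.

\begin{lem}\label{lem:count}
Consider a property of $B$ that is invariant under relabelling of the species. Suppose that it holds on $\mathcal G_n\cap\{A_{12}\in I_n\}$, where $\mathcal G_n$ depends only on the other entries and $\Pb(\mathcal G_n)\to1$. Let $\pi_n=\Pb(A_{12}\in I_n)$. If $n^2\pi_n\to\infty$, the property holds w.h.p. If $\sum_nn\pi_n=\infty$, it holds almost surely for infinitely many $n$.
\end{lem}

\begin{proof}
Let $X$ count the pairs $i\ne j$ in $[n]$ with $A_{ij}\in I_n$. Let $Y$ count those among them for which the relabelled event $\mathcal G_n$ fails. As $X$ is a sum of independent indicators with diverging mean, $X/\E X\to1$ in probability. By independence, $\E Y=o(\E X)$. So $X-Y\to\infty$ in probability, which gives the first claim.

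For the second, count instead the pairs $j<n\le N$ with $A_{nj}\in I_n$. The same argument shows that $X-Y\to\infty$ in probability as $N\to\infty$. Since $X-Y$ is nondecreasing in $N$, it diverges almost surely.
\end{proof}

We shall take $I_n=\{|t|\ge C_0\sqrt n\}$ or $I_n=\{t\ge C_0\sqrt n\}$ for a constant $C_0$. The series $\sum_nn\pi_n$ then diverges exactly when $\E A_{11}^4=\infty$, respectively $\E(A_{11})_+^4=\infty$. The tail conditions in the two theorems give $n^2\pi_n\to\infty$. In the sequel, $V=[n]\setminus\{1,2\}$.

\subsection{Two equilibria: proof of Theorem \ref{th:fragile}}
Let $F(\zeta)=\zeta-B\zeta_+$. If $F(\zeta)=r$, then $\zeta_+$ is a non-invadable equilibrium for the growth rates $r$. The following is a local form of the classical link between principal minors and uniqueness in complementarity problems \cite{murty}.

\begin{lem}\label{lem:fold}
Let $\|F(\zeta)-\one\|_\infty<\eps$. Let $D$ be diagonal with entries in $[0,1]$, with $D_k=1$ if $\zeta_k>0$ and $D_k=0$ if $\zeta_k<0$. If $\det(I-DB)=0$, then $B$ is $\eps$-fragile.
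\end{lem}

\begin{proof}
There is a real $h\ne0$ with $h=BDh$, and necessarily $Dh\ne0$. Choose nonzero reals $u_k,u_k'$ such that
$$
u_k-u'_k=h_k,\qquad (u_k)_+-(u'_k)_+=D_kh_k .
$$
They are taken both positive if $D_k=1$ or $h_k=0$. Otherwise they are taken both negative if $D_k=0$, and of opposite signs if $0<D_k<1$.

For small $t>0$, the vectors $\zeta+tu$ and $\zeta+tu'$ have no zero coordinate, and their positive parts differ by $tDh$. So $F$ takes the same value $r$ at both, and $\|r-\one\|_\infty<\eps$. This gives two distinct equilibria for $r$, at which all the absent species have strictly negative growth rates.

At either equilibrium, the Jacobian is block triangular, and the block of the absent species is diagonal and negative. Hence the projection of the stable subspace on the coordinates of the absent species is onto. The local stable manifold therefore contains a positive vector, whose trajectory converges to this equilibrium.
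\end{proof}

We now construct $\zeta$ and $D$. By Remark \ref{rem:seq}, Section \ref{sec:eq} applies to $B_V$. Let $x=z_+$ be the equilibrium selected there, as a function of $B_V$, and extend it by $x_1=x_2=0$. Put
$$
\phi(t)=1_{\{t>0\}}-\Pb(A_{11}>0),\qquad\kappa=\E A_{11}\phi(A_{11})>0 .
$$
Then $|\phi|\le1$ and $\E\phi(A_{11})=0$. None of the error terms below involves $A_{12}$.

\paragraph*{Bringing species 1 and 2 to the edge of extinction.}
By Theorem \ref{th:eq}(ii), the set $J=\{k\in V:z_k\ge1\}$ has at least $cn$ elements w.h.p. For $i=1,2$, define
$$
u^i_k=\frac{\alpha\sqrt n}{\kappa|J|}\,\phi(A_{ik})\,1_{\{k\in J\}},\qquad\text{so that }\|u^i\|_\infty\le Cn^{-1/2}.
$$
By the law of large numbers, $(Bu^i)_i\to1$ in probability. For $k\ne i$, condition on the rows other than $i$. Then $(Bu^i)_k$ is a sum of independent centered bounded terms. By Lemma \ref{lem:basic}, their squared bounds add up to at most $CM^{-4}$. Hoeffding's inequality and a union bound give $\|Bu^i-e_i\|_\infty=o_P(1)$.

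Let $t_i=1+(Bx)_i$, which is $O_P(1)$ by \eqref{eq:deloc} and independence. Let $v=-t_1u^1-t_2u^2$ and
$$
\zeta_k=\begin{cases}z_k+v_k&\text{if }k\in V\text{ and }z_k>0,\\ z_k&\text{if }k\in V\text{ and }z_k<-\eps/2,\\0&\text{otherwise.}\end{cases}
$$
As $v$ is supported on $J$ and $\|v\|_\infty=o_P(1)$, we have $\zeta_+=x+v$ w.h.p. Uniformly in $k\in V$, this gives $F(\zeta)_k=1+\zeta_k-z_k+o_P(1)$. For $i=1,2$, it gives $F(\zeta)_i=(1-t_i)+t_i+o_P(1)$. Hence $\|F(\zeta)-\one\|_\infty<\eps$ w.h.p.

\paragraph*{Creating a feedback from species 1 to species 2.}
Given $A$, draw independent signs $(\xi_k)_{k\in V}$ with
$$
\Pb(\xi_k=\pm1\mid A)=\tfrac12\big(1\pm\phi(A_{2k})\phi(A_{k1})\big).
$$
These signs are i.i.d., uniform and independent of $B_V$. Given $\xi$ and $B_V$, the pairs $(A_{2k},A_{k1})$ are independent. The $k$-th pair has density $1+\xi_k\,\phi\otimes\phi\le2$ with respect to its original law. Its marginals are therefore unchanged, and
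\begin{equation}\label{eq:corr}
\E(A_{2k}A_{k1}\mid\xi,B_V)=\kappa^2\xi_k .
\end{equation}
The entries $A_{1k}$ and $A_{k2}$, $k\in V$, remain independent of all these variables.

Let $\chi_+$ be the continuous function that is $0$ on $(-\infty,-\eps/2]$, $1$ on $[0,\infty)$, and affine in between. Define $\chi_-$ in the same way with $\eps/4$ in place of $\eps/2$. Fix a sign $\sigma$ and set $D_k=\chi_{\sigma\xi_k}(z_k)$ for $k\in V$. Conditionally on $\xi$, Lemma \ref{lem:res} applies to $R=(I-D_VB_V)^{-1}D_V$. For $i,j\in\{1,2\}$, put
$$
S_{ij}=\sum_{k,l\in V}B_{ik}R_{kl}B_{lj}=\frac1{\alpha^2n}\sum_{k,l\in V}A_{ik}R_{kl}A_{lj}+o_P(1).
$$
The second equality holds because, given $\xi$ and $B_V$, the terms containing $\mu$ have second moment at most $C\|R\|_F^2/n^2\le C/n$. Under the same conditioning, the terms $(k,l)$ and $(k',l')$ of the last sum are uncorrelated unless $\{k,l\}=\{k',l'\}$. So the normalized sum also has variance at most $C\|R\|_F^2/n^2$. Its conditional mean is zero unless $(i,j)=(2,1)$. In that case, by \eqref{eq:corr} and Lemma \ref{lem:res}, the mean equals
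$$
\frac{\kappa^2}{\alpha^2n}\sum_{k\in V}\xi_kR_{kk}=\frac{\kappa^2}{\alpha^2n}\sum_{k\in V}\xi_k\,\chi_{\sigma\xi_k}(z_k)+o_P(1)=\sigma\gamma+o_P(1),
$$
where
$$
\gamma=\frac{\kappa^2}{2\alpha^2}\,\E(\chi_+-\chi_-)\big(s^*(\delta^*+Z)\big)>0 .
$$
The last step uses the independence of $\xi$ and $z$, and Theorem \ref{th:eq}(ii). We have shown that
$$
\tilde B:=B_{\{1,2\}}+S=\begin{pmatrix}0&B_{12}\\ \sigma\gamma&0\end{pmatrix}+o_P(1).
$$

\paragraph*{Conclusion.} Suppose that $|B_{12}|\ge2/\gamma$, and let $\sigma$ be the sign of $B_{12}$. If the error terms are small enough, then $\det(I-\tilde B)<0$. So $\det(I-d\tilde B)=0$ for some $d\in(0,1)$. Set $D_1=D_2=d$. By the Schur complement formula,
$$
\det(I-DB)=\det(I-D_VB_V)\,\det(I-d\tilde B)=0 .
$$
The pair $(\zeta,D)$ satisfies the assumptions of Lemma \ref{lem:fold}, so $B$ is $\eps$-fragile.

Let $\mathcal G_n$ be the event that, for at least one value of $\xi$, the construction succeeds with small enough errors for both signs $\sigma$. It does not depend on $A_{12}$, and its probability tends to $1$. Lemma \ref{lem:count} with $C_0=3\alpha/\gamma$ concludes the proof. \qed

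\subsection{An exploding subcommunity: proof of Theorem \ref{th:blowup}}
By symmetrization and the sub-Gaussian maximal inequality,
$$
\E\max_{u,u'\in\{\pm1\}^n}u^\top Hu'\le C\sqrt n\;\E\|H\|_F=o(n).
$$
Together with $\|L\|\le C$, this shows that w.h.p.\ $\|B_Vu\|_1\le Cn\|u\|_\infty$ for all $u\in\R^V$. For a small fixed $c_0>0$, let $J$ be the set of $k\in V$ such that $B_{k1},B_{k2},B_{1k},B_{2k}$ are all at least $c_0/\sqrt n$. Then $|J|\ge c_0n$ w.h.p.

Fix a small $\tau>0$. Put $w_1=\sqrt n$, $w_2=\tau^2\sqrt n$, and $w_k=0$ on $V\setminus J$. By Brouwer's theorem, the remaining coordinates can be chosen so that
$$
w_k=\min\big(\tau,\tfrac12((Bw)_k)_+\big),\qquad k\in J .
$$
For $k\in J$ we have $(Bw)_k\ge c_0+(B_Vw_V)_k$. If $\tau\le c_0/4$, then $w_k<\tau$ forces $|(B_Vw_V)_k|\ge c_0/2$. This happens for at most $2C\tau n/c_0$ indices, which is less than $|J|/2$ for small $\tau$. Therefore
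$$
(Bw)_2\ge\tfrac12c_0^2\tau\sqrt n-O_P(1),\qquad(Bw)_1\ge B_{12}\tau^2\sqrt n-O_P(1),
$$
where the error terms come from $B_{11}$, $B_{21}$ and $B_{22}$. Take $\tau\le c_0^2/4$. On an event of high probability that does not involve $A_{12}$, and as soon as $B_{12}\ge2\tau^{-2}$, we obtain
\begin{equation}\label{eq:super}
w\ge0,\quad w\neq0,\quad (Bw)_k>w_k\ \text{ whenever }w_k>0 .
\end{equation}

The last step is a standard argument on semimonotone matrices, see \cite{tw}. Among the vectors satisfying \eqref{eq:super}, take one with minimal support $U$. The convex set $\{u\in\R^U:(B_U-I)u>0\}$ meets the open orthant. By minimality it misses the boundary of the orthant, so it lies inside. In particular it contains no line. Hence $B_U-I$ is invertible and $v=(B_U-I)^{-1}\one>0$.

Extend $v$ by zero. Then $x(t)=\psi(t)v$ solves \eqref{eq:LV} with $r=\one$ if $\psi'=\psi(1+\psi)$. This equation blows up in finite time from every $\psi(0)>0$. Lemma \ref{lem:count} with $C_0=3\alpha\tau^{-2}$ concludes the proof. \qed

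\section{Discussion}

We have determined how far the moment assumption of \cite{cmn} can be relaxed, within the admissible set and under \eqref{eq:moment}. It cannot be relaxed at all if global stability is to hold for all growth rates near $\one$. For the equilibrium at $r=\one$, any moment of order larger than two suffices. The exponent two cannot be lowered, since the model is normalized by the variance.

The truncated Gaussian law was derived with methods from physics by Bunin \cite{bunin} and Galla \cite{galla}. Akjouj, Hachem, Ma\"ida and Najim \cite{ahmn} proved it for symmetric models with moments of all orders, and Gueddari, Hachem and Najim \cite{ghn} for centered Gaussian elliptic matrices. Both works use approximate message passing together with a spectral bound on the interaction matrix. Message passing has since been extended to non-symmetric matrices with moments of all orders \cite{ghn2}, and shown to be universal under a fourth-moment condition \cite{dk}. Heavy-tailed couplings are studied in \cite{touboul} for the dynamics of neural networks. We know of no earlier proof of uniqueness, stability or the truncated Gaussian law for the LV equilibrium with an infinite fourth moment. Theorem \ref{th:fragile} shows that uniqueness cannot then come from a criterion that is uniform in $r$.

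The closest precedent is linear. Bordenave, Caputo, Chafa\"i and Tikhomirov \cite{bcct} bounded the spectral radius for symmetric laws with a moment of order larger than two, and Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg} reached the second moment. The idea that large entries are harmless when all cycles have small weight, used in Lemma \ref{lem:weights}, comes from \cite{bcct}. Removing a few species to recover independence is the cavity method; see \cite{gh,bhx} for rigorous versions. Our addition is the recursion of Proposition \ref{prop:thin}, in which a cover of the solution set yields few bad rows, and few bad rows yield a smaller cover.

Several questions remain. First, we do not decide whether the equilibrium attracts all \emph{positive} initial conditions when $r=\one$ exactly and the fourth moment is infinite. The vector $r$ in Theorem \ref{th:fragile} depends on $B$, and the trajectories constructed for Theorem \ref{th:blowup} have zero coordinates. Nearby positive trajectories become arbitrarily large, but they might come back. Second, the two equilibria built for Theorem \ref{th:fragile} are close to each other, and we do not claim that both are stable. Finally, we expect Theorem \ref{th:eq} to hold under a finite variance alone and without a density. Our argument loses small powers of $n$ and does not reach that case.

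\appendix
\section{Estimates on the interaction matrix}\label{app}

By \eqref{eq:moment}, $n\,\E H_{11}^2\le CM^{-2(q-1)}=CK^{-20}$ and $\E Q_{11}^q\le Cn^{-q}$. Hence
\begin{equation}\label{eq:G}
n\,\E G_{11}\to0,\qquad (n\,\E G_{11}^q)^{1/q}\le CK^4M^{-5}\to0 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:basic}}
Choose $c>0$ such that $((1-c)\alpha,\mu/(1-c))\in\mathcal A$. Define $L^0$ in the same way as $L$, with $M$ replaced by a large constant $M_0$. Truncation lowers the variance, and $\mathcal A$ is stable under an increase of $\alpha$. So Theorem \ref{th:cmn} applies to $L^0/(1-c)$, and $\lambda_{\max}(L^0+L^{0\top})\le2-2c$ w.h.p.

An $n\times n$ matrix with independent centered entries, of variance at most $v$ and bounded by $m$, has norm at most $C(\sqrt{nv}+m\sqrt{\log n})$ w.h.p., with $C$ universal \cite[Cor.~3.12 and Rem.~3.13]{bvh}. This gives $\|L\|\le C$. It also gives $\|L-L^0\|\le c/2$ if $M_0$ is large enough, whence the bound on $\lambda_{\max}(L+L^\top)$.

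The last two claims follow from Markov's inequality. Indeed $\E\|H\|_F^2=o(n)$, $\E(\sum_jB_{ij}^2)^q\le C$, and $nM^{-4}\ge Mn^{1/q}$. \qed

\subsection{Proof of Lemma \ref{lem:row}}
We use a classical symmetrization for self-normalized sums, see \cite{pls}. Let $X$ have independent centered real coordinates, let $s^2=\E\|X\|^2$, and let $X'$ be an independent copy. With probability at least $1/2$, both $|\sum_jX'_j|$ and $\|X'\|$ are at most $2s$. The coordinates of $X-X'$ are symmetric, so Hoeffding's inequality gives
$$
\Pb\Big(\Big|\sum_j(X_j-X'_j)\Big|>t\|X-X'\|\Big)\le2e^{-t^2/2}.
$$
Therefore $\Pb\big(|\sum_jX_j|>t\|X\|+2(t+1)s\big)\le4e^{-t^2/2}$. Apply this with $t=c\sqrt K$ to the real and imaginary parts of $(H_{ij}w_j)_j$ and $((L_{ij}-\mu/n)w_j)_j$. The remaining term satisfies $|\frac\mu n\sum_jw_j|^2\le\mu^2(P|w|^2)_i$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}
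\paragraph*{Reduction to self-avoiding walks.} Let $\tilde\omega_j^E$ be the part of $\omega_j^E$ due to self-avoiding walks, and write $\mathrm{wt}$ for weights. The total weight of all simple directed cycles, loops included, has mean at most $\sum_{m\ge1}(n\E G_{11})^m=o(1)$. So w.h.p.\ it is at most $1/2$.

For $U\subset[n]$ let $d_U=\det(I-G_U)$, with $d_\emptyset=1$, and let $c_U$ be the total weight of the simple cycles in $U$. Expanding along the cycle through $j\in U$ gives
$$
d_U=d_{U\setminus\{j\}}-\sum_{\text{cycles }\mathcal C\subset U,\ j\in\mathcal C}\mathrm{wt}(\mathcal C)\,d_{U\setminus\mathcal C}.
$$
By induction, $1-c_U\le d_U\le1$. The same holds for $tG$, $0\le t\le1$. So $G$ has no real eigenvalue in $[1,\infty)$, and by the Perron--Frobenius theorem its spectral radius is less than $1$. By Cramer's rule, the total weight of the walks from $j$ to $i$ in $U$ is
$$
\big((I-G_U)^{-1}\big)_{ij}=\sum_\pi\mathrm{wt}(\pi)\,\frac{d_{U\setminus\pi}}{d_U},
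$$
where $\pi$ runs over the self-avoiding ones. Hence $\omega_j^E\le2\tilde\omega_j^E$ for all $E$ and $j\notin E$.

\paragraph*{Part (a).} We have $\E(\tilde\omega_j-1)\le\sum_{m\ge1}(n\E G_{11})^m=o(1)$, so $\sum_j\tilde\omega_j\le2n$ w.h.p. For the maximum, use the recursion
$$
\tilde\omega_j^E=1+\sum_{i\notin E\cup\{j\}}G_{ij}\,\tilde\omega_i^{E\cup\{j\}},
$$
in which the weights on the right are independent of column $j$ of $G$. For independent $X_i\ge0$ and $1\le q\le2$, subadditivity and concavity of $t\mapsto t^{q-1}$ give
$$
\E\Big(\sum_iX_i\Big)^q\le\sum_i\E X_i^q+\Big(\sum_i\E X_i\Big)^q .
$$
Let $m_k$ be the $L^q$ norm of $\tilde\omega_j^E$ when $|E|=n-k$. Applying this inequality conditionally on the weights, and using \eqref{eq:G}, we get $m_k\le1+m_{k-1}/2$. As $m_1=1$, it follows that $m_n\le2$. Markov's inequality gives $\Pb(2\max_j\tilde\omega_j>nM^{-4})\le CM^{-q}$.

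\paragraph*{Part (b).} Condition on the variables $A_{ij}1_{\{|A_{ij}|>M\}}$, which determine $\omega$. The $P_{ij}$ are then independent, with means at most $C/n$. On the event of part (a), the terms $\omega_iP_{ij}$, $i\in[n]$, are bounded by $CM^{-2}$ and have total mean at most $C$. By Chernoff's inequality, their sum exceeds a large constant with probability at most $e^{-cM^2}$. A union bound over $j$ concludes.

\paragraph*{Part (c).} Fix $j$, condition on the entries outside row and column $j$, and suppose that $\sum_{i\neq j}\tilde\omega_i^{\{j\}}\le2n$. By the proof of (a), w.h.p.\ this holds for all $j$ at once. The variables $X_i=\min(1,\tilde\omega_i^{\{j\}}G_{ij})$, $i\ne j$, are then independent, lie in $[0,1]$ and have total mean at most $1$. By Chernoff's inequality,
$$
\Pb\Big(\sum_iX_i>\log n\Big)\le\Big(\frac e{\log n}\Big)^{\log n}=o(1/n).
$$
So w.h.p.\ $\sum_iX_i\le\log n$ for every $j$. Take $\mathcal N_j=\{i:X_i=1\}$ and use $\omega_i^{\{j\}}\le2\tilde\omega_i^{\{j\}}$. \qed

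\end{document}
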